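# The Complexity of Autoepistemic Reasoning with Separate Restrictions on Premises and Beliefs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Creignou, Meier, Thomas and Vollmer classified expansion existence, brave reasoning and cautious reasoning for the Boolean fragments of autoepistemic logic, leaving the affine fragment between ⊕L and P. We prove that all three problems are ⊕L-complete for this fragment. This is one case of a more general classification in which premises and beliefs are restricted independently. Premises are either formulae over a fixed finite set of connectives, or facts and constraints over a fixed finite Boolean constraint language. A second finite set of connectives is allowed under the belief operator and in queries. For every such choice, expansion existence is in logspace or complete for one of ⊕L, P, NP, $\Theta_2^p$ and $\Sigma_2^p$. We also classify brave reasoning, cautious reasoning and the counting of stable expansions.

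## 1 Introduction

Moore's autoepistemic logic [16] describes an agent who reasons about what it does and does not believe. A formula $L\varphi$ expresses belief in $\varphi$, and the states of belief that a knowledge base supports are its *stable expansions*. One may ask whether a stable expansion exists, whether a formula lies in some expansion (brave reasoning), and whether it lies in all of them (cautious reasoning). By results of Niemelä [17] and Gottlob [10], these problems are complete for the second level of the polynomial hierarchy.

Following Lewis [14], Creignou, Meier, Thomas and Vollmer [8] restricted the connectives to a finite set $B$. Their main theorem states that expansion existence is $\Sigma_2^p$-complete, NP-complete or in logspace, with one exception. If $B$ is affine and not essentially unary, the problem is only shown to be ⊕L-hard and in P. They pose its exact complexity as an open problem.

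Their setting has two further limitations. A set of connectives cannot describe classes such as Horn or 2-CNF knowledge bases, for which one needs the constraint languages of Schaefer [21]. Also, the same connectives are used inside and outside the operator $L$, so their two roles cannot be told apart. Default logic has been classified in Schaefer's framework [5], and tractable classes of stratified autoepistemic theories are known [18]. We are not aware of a Schaefer-style classification of autoepistemic logic. See [2, 22] for surveys of this area.

In this paper we solve the open problem and remove both limitations. A fragment is given by a *premise language* and a set of *belief connectives*. The premise language comes from a finite set of connectives or a finite set of relations, and, as in [8], atomic premises are always admitted. We show that eleven types of premise language and seven clones of belief connectives determine the complexity, and we settle all 77 combinations. Seven of these make up the classification of [8], and the open one is ⊕L-complete.

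The other combinations show behaviour that does not occur in [8]. Some are P-complete and one is $\Theta_2^p$-complete. Moreover, the existence of a consistent expansion can be harder than the existence of an arbitrary one, unless P = NP. For example, take facts, implications and negative clauses as premises, with no connectives under $L$. Then brave reasoning is P-complete, whereas cautious reasoning is coNP-complete. For consistent expansions we also treat constraint languages without atomic premises.

We then classify the problem of counting stable expansions. In the affine case we improve the polynomial-time bound of [8] to logspace with a ⊕L oracle. In another case, decision is in logspace while counting is #P-complete under Turing reductions.

Sections 2 and 3 provide the definitions. Section 4 treats the decision problems and Section 5 the counting problem. Section 6 concludes.

## 2 Preliminaries

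We write $\mathrm L$ for logspace, ⊕L for parity logspace, and $\Theta_2^p$ for polynomial time with logarithmically many NP queries. Hardness of decision problems refers to logspace many-one reductions. The class #·coNP consists of the functions that count polynomially bounded witnesses of a coNP predicate. It equals $\#\cdot\mathrm P^{\mathrm{NP}}$ [12]. We use the following known results.

- **(F1)** Satisfiability of systems of equations $x\circ y=z$, $x=0$, $x=1$ is P-complete for $\circ=\wedge$ and for $\circ=\vee$, and ⊕L-complete for $\circ=\oplus$ [1]. For $\wedge$ and for $\vee$, counting the solutions is #P-hard under Turing reductions, as is counting the independent sets of a graph [6].
- **(F2)** Solvability of linear systems over GF(2) is in ⊕L [4], and $\oplus\mathrm L^{\oplus\mathrm L}=\oplus\mathrm L$ [13].
- **(F3)** Formula evaluation [15] and undirected reachability [20] are in $\mathrm L$. So is satisfiability of linear systems with at most two variables per equation, and of conjunctions of literals, equalities and negative clauses (see [1]).
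- **(F4)** Deciding whether an odd number of given DNF formulae are tautologies is $\Theta_2^p$-complete [23]. A tree of NP queries, each depending on the answers at its children, can be evaluated in $\Theta_2^p$ [11].
- **(F5)** For $\psi(X,Y)$ in DNF, deciding $\exists X\forall Y\psi$ is $\Sigma_2^p$-complete. Counting the assignments to $X$ that satisfy $\forall Y\psi$ is #·coNP-complete under parsimonious reductions [9].

For a finite set $B$ of Boolean functions, $[B]$ is the clone it generates. By Post [19], $[B\cup\{0,1\}]$ is one of
$$\mathsf I=[0,1],\quad \mathsf N=[\neg,0],\quad \mathsf L=[\oplus,1],\quad \mathsf E=[\wedge,0,1],\quad \mathsf V=[\vee,0,1],\quad \mathsf M=[\wedge,\vee,0,1],\quad \mathsf{BF}=[\wedge,\neg].$$
A formula with connectives from $\mathsf L$, $\mathsf E$ or $\mathsf V$ can be rewritten in logspace as a sum, conjunction or disjunction of variables and constants. It suffices to evaluate it at the two constant assignments and their neighbours.

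**Definition 2.1.** A *premise language* $\mathcal P$ is a set of one of the following two kinds:

- $\mathrm{Form}(B')$, the propositional formulae over a finite set $B'$ of Boolean functions;
- $\mathrm{Con}(\Gamma)$, the propositions together with the constraints $R(x_1,\dots,x_k)$, where $R$ belongs to a finite set $\Gamma$ of nonempty Boolean relations.

We say that $\mathcal P$ *implements* a relation if the relation is defined by an existentially quantified conjunction of formulae from $\mathcal P$, in which constants may be substituted for propositions. Equality is not available for free. We name the following relations:
$$\mathrm{EQ}: x=y,\qquad \mathrm{NEQ}: x\ne y,\qquad \mathrm{IMP}: x\to y,\qquad \mathrm{OR}: x\vee y,$$
$$\mathrm{NAND}: \neg x\vee\neg y,\qquad \mathrm H: x\wedge y\to z,\qquad \mathrm{XOR}: x\oplus y=z.$$

The *type* of $\mathrm{Con}(\Gamma)$ is the first row of Table 1 that applies to $\Gamma$. The type of $\mathrm{Form}(B')$ depends on $[B'\cup\{0,1\}]$. It is Lit for $\mathsf I,\mathsf N,\mathsf E$, Aff for $\mathsf L$, Or for $\mathsf V,\mathsf M$, and All for $\mathsf{BF}$.

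**Table 1.** Types of premise languages.

| Type | All relations are conjunctions of | Implemented relations |
|---|---|---|
| Lit | literals | |
| Neg | literals, negative clauses | NAND |
| Eq | literals, equalities | EQ |
| NegEq | literals, negative clauses, equalities | NAND, EQ |
| Imp | literals, implications $x\to y$ | IMP, EQ |
| NegImp | literals, negative clauses, implications $x\to y$ | NAND, IMP, EQ |
| Horn | Horn clauses | H, NAND, IMP, EQ |
| Aff₂ | linear equations in at most two variables | NEQ, EQ |
| Aff | linear equations | XOR, NEQ, EQ |
| Or | dual Horn clauses throughout, or 2-clauses throughout | OR |
| All | arbitrary clauses | all |

For every type except Or and All, formulae of $\mathcal P$ can be converted in logspace to the form in the second column.

**Lemma 2.2.** *A premise language implements the relations listed for its type.*

*Proof.* For $\mathrm{Form}(B')$, each listed relation is defined by a $(B'\cup\{0,1\})$-formula.

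For $\mathrm{Con}(\Gamma)$, first allow equality in implementations. The implemented relations then form the least co-clone containing $\Gamma$ and both constants. By [19, 7], each co-clone containing both constants consists of the conjunctions of literals, equalities and one of the following:

- nothing further, or implications;
- negative clauses of bounded or unbounded width, with or without implications, or the same with positive clauses;
- disequalities, linear equations, 2-clauses, Horn clauses, dual Horn clauses, or all clauses.

Since the type is the first applicable row, this co-clone contains the listed relations. For type Neg we use here that literals and negative clauses cannot force two nonconstant variables to be equal.

If no two coordinates of a relation always agree, equalities can be removed from its implementation by substitution. This covers all the named relations except EQ. In turn, EQ is implemented by IMP and by NEQ, which also settles type All. For the types Eq and NegEq, some relation of $\Gamma$ has two equal nonconstant coordinates, since otherwise the type would be Lit or Neg. Its projection to these coordinates is EQ. ∎

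## 3 Autoepistemic Logic

The set $\mathcal L_{ae}(B)$ is given by the grammar $\varphi::=p\mid g(\varphi,\dots,\varphi)\mid L\varphi$, where $p$ is a proposition and $g\in B$. Propositions and formulae $L\varphi$ are *quasi-atoms*, and the consequence relation treats them as atoms. A set $\Delta$ of formulae, with unrestricted connectives, is a *stable expansion* of $\Sigma$ if
$$\Delta=\mathrm{Th}\bigl(\Sigma\cup\{L\varphi:\varphi\in\Delta\}\cup\{\neg L\varphi:\varphi\notin\Delta\}\bigr).$$

A *$(\mathcal P,B)$-premise* is obtained from a formula of $\mathcal P$ by substituting quasi-atoms from $\mathcal L_{ae}(B)$ for its propositions. In particular, the $(\mathrm{Form}(B),B)$-premises are exactly the formulae of $\mathcal L_{ae}(B)$, which is the setting of [8].

The following problems take a finite set $\Sigma$ of $(\mathcal P,B)$-premises and, in the last two cases, a query $\varphi\in\mathcal L_{ae}(B)$.

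- $\mathrm{EXP}(\mathcal P,B)$: is there a stable expansion of $\Sigma$?
- $\mathrm{EXP}^*(\mathcal P,B)$: is there a consistent one?
- $\mathrm{MEM}_b(\mathcal P,B)$: does some stable expansion contain $\varphi$?
- $\mathrm{MEM}_c(\mathcal P,B)$: does every stable expansion contain $\varphi$?

We use Niemelä's full sets, written as valuations. Let $S$ be the set of $L$-prefixed subformulae of $\Sigma$ and, if there is a query $\varphi$, of $L\varphi$. A *valuation* is a map $\lambda\colon S\to\{0,1\}$. The propositional formula $\psi^\lambda$ results from $\psi$ by replacing each maximal $L$-prefixed subformula by its value, and $\Sigma^\lambda$ is defined likewise. The constant valuation 1 is written $\mathbf 1$.

**Definition 3.1.** A valuation $\lambda$ is *full* if, for all $L\psi\in S$,
$$\lambda(L\psi)=1\iff\Sigma^\lambda\models\psi^\lambda.$$
It is *proper* if it is full and $\Sigma^\lambda$ is satisfiable.

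**Lemma 3.2** ([17], see also [8]). *Stable expansions $\Delta$ correspond bijectively to full valuations $\lambda$, where $\psi\in\Delta$ iff $\lambda(L\psi)=1$ for $L\psi\in S$. The consistent expansions correspond to the proper valuations. The inconsistent expansion exists iff $\Sigma^{\mathbf 1}$ is unsatisfiable.*

We also need the familiar possible-world form of this lemma. A nonempty set $W$ of assignments defines a valuation $\lambda_W$ recursively: $\lambda_W(L\psi)=1$ iff $\psi^{\lambda_W}$ holds throughout $W$. Call $W$ a *fixed point* of $\Sigma$ if it is the set of models of $\Sigma^{\lambda_W}$. By induction on formulae, $W\mapsto\lambda_W$ is a bijection from the fixed points to the proper valuations.

## 4 Complexity Results

From now on, $K:=[B\cup\{0,1\}]$. We prove the upper bounds for an auxiliary problem $\mathrm{VAL}(\mathcal P,B)$: given $\Sigma$, a query $\varphi$ and a bit $c$, is there a proper valuation with $\lambda(L\varphi)=c$? Taking a fresh proposition for $\varphi$ and $c=0$ gives $\mathrm{EXP}^*$. Guessing $\lambda$ and checking it with an NP oracle shows that VAL is always in $\Sigma_2^p$, as in [17].

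For the lower bounds we must eliminate constants. In [8], the constant 0 is replaced by $Lf$ for a fresh $f$. This need not preserve the inconsistent expansion, which $\{0\}$ has and $\{Lf\}$ lacks. The difference matters in our setting, so the next proof distinguishes two cases.

**Lemma 4.1.** *Let $\mathcal P$ implement every relation of $\Gamma_0$, and let $B_0\subseteq K$ be finite. A set $\Sigma_0$ of $(\mathrm{Con}(\Gamma_0),B_0)$-premises of logarithmic depth can be transformed in logspace into a set $\Sigma$ of $(\mathcal P,B)$-premises with equally many consistent expansions. If $\Sigma_0^{\mathbf 1}$ is satisfiable, then so is $\Sigma^{\mathbf 1}$.*

*Proof.* Take fresh propositions $t,f$ and add the premise $t$. Under $L$, replace each connective by a fixed $(B\cup\{0,1\})$-formula, and then replace 1 by $t$ and 0 by $Lf$. As the depth is logarithmic, this takes logspace and gives polynomial size.

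Replace each constraint by the conjuncts of an implementation, using fresh propositions for the quantified variables and $t$ for the constant 1. These conjuncts are instances of satisfiable formulae of $\mathcal P$, because the relations of $\Gamma_0$ are nonempty. It remains to replace the constant 0 in them.

- Suppose the all-1 assignment satisfies every satisfiable formula of $\mathcal P$. Use $Lf$ for 0. Then the all-1 assignment satisfies $\Sigma^{\mathbf 1}$.
- Otherwise, choose a satisfiable $\alpha\in\mathcal P$ with $\alpha(1,\dots,1)=0$, and a model of it. Substitute $t$ for the variables that are true in this model and one fresh $z$ for the others. Add the resulting premise, which is equivalent to $\neg z$ in the presence of $t$, and use $z$ for 0. Then $\Sigma^{\mathbf 1}$ and $\Sigma_0^{\mathbf 1}$ are equisatisfiable.

Let $W$ be a fixed point of $\Sigma$, and let $W_0$ be its projection to the old propositions. Then $t$ holds throughout $W$. Also $\lambda_W(Lf)=0$, since $f$ occurs only under $L$. By induction, each rewritten $L$-formula has the same value under $\lambda_W$ as the original under $\lambda_{W_0}$. With these values, the models of $\Sigma$ project exactly onto those of $\Sigma_0$. Thus $W_0$ is a fixed point of $\Sigma_0$.

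Conversely, a fixed point $W_0$ of $\Sigma_0$ prescribes in this way the values of all $L$-formulae of $\Sigma$. The models of $\Sigma$ under these values form the unique fixed point that projects to $W_0$. ∎

### 4.1 Expansion Existence

**Theorem 4.2.** *Let $\mathcal P$ be a premise language and $B$ a finite set of Boolean functions. Consider the entry of Table 2 for the type of $\mathcal P$ and the clone $K$.*

1. *If the entry is $\mathrm L$, then $\mathrm{EXP}(\mathcal P,B)$ and $\mathrm{EXP}^*(\mathcal P,B)$ are in logspace.*
2. *If the entry is P/NP, then $\mathrm{EXP}(\mathcal P,B)$ is P-complete and $\mathrm{EXP}^*(\mathcal P,B)$ is NP-complete.*
3. *Otherwise, both problems are complete for the class shown.*

**Table 2.** The classification. Brackets mark the seven cases considered in [8].

| | $\mathsf I$ | $\mathsf N$ | $\mathsf L$ | $\mathsf E$ | $\mathsf V$ | $\mathsf M$ | $\mathsf{BF}$ |
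|---|---|---|---|---|---|---|---|
| Lit | [L] | [L] | L | [L] | L | L | $\Theta_2^p$ |
| Neg | L | NP | NP | L | L | L | $\Sigma_2^p$ |
| Eq | L | L | ⊕L | P | P | NP | $\Sigma_2^p$ |
| NegEq | L | NP | NP | P | P/NP | NP | $\Sigma_2^p$ |
| Imp | P | NP | NP | NP | P | NP | $\Sigma_2^p$ |
| NegImp | P/NP | NP | NP | NP | P/NP | NP | $\Sigma_2^p$ |
| Horn | NP | NP | NP | NP | NP | NP | $\Sigma_2^p$ |
| Aff₂ | L | L | ⊕L | NP | NP | $\Sigma_2^p$ | $\Sigma_2^p$ |
| Aff | ⊕L | ⊕L | [⊕L] | NP | NP | $\Sigma_2^p$ | $\Sigma_2^p$ |
| Or | NP | NP | NP | NP | [NP] | [$\Sigma_2^p$] | $\Sigma_2^p$ |
| All | $\Sigma_2^p$ | $\Sigma_2^p$ | $\Sigma_2^p$ | $\Sigma_2^p$ | $\Sigma_2^p$ | $\Sigma_2^p$ | [$\Sigma_2^p$] |

We prove the theorem in a series of propositions, starting with the hardest cases. All lower bounds use one construction, in which certain $L$-formulae, called *signals*, act as the wires of a circuit.

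A *gate* with input signals $a_1,\dots,a_k$ consists of a set $\Pi$ of premises and a new signal $L\psi$. Both $\Pi$ and $\psi$ are built propositionally from the inputs and fresh propositions, and $\Pi$ must be satisfiable for all input values. The gate *computes* 1 on those input values for which $\Pi\models\psi$, and 0 on the others. A *choice* is one of the first three rows of Table 3. The remaining rows are gates.

**Table 3.** Choices and gates. Here $a,b$ are earlier signals and $z,z'$ are fresh. The first choice is from [10] and the second from [8].

| Requires | Premises | Signal | Value |
|---|---|---|---|
| EQ | $z=Lz$ | $Lz$ | free |
| OR | $z\vee Lz'$, $z'\vee Lz$ | $Lz$ | free |
| NAND, $\neg\in K$ | $\neg z\vee\neg L\neg z$ | $L\neg z$ | free |
| nothing | none | $Lz$ | $0$ |
| $g\in K$ | none | $Lg(a,b)$ | $g(a,b)$ |
| NEQ | $z\ne a$ | $Lz$ | $\neg a$ |
| XOR | $a\oplus b=z$ | $Lz$ | $a\oplus b$ |
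| OR | $z\vee a$, $z\vee b$ | $Lz$ | $\neg(a\wedge b)$ |
| IMP | $a\to z$, $b\to z$ | $Lz$ | $a\vee b$ |
| H | $a\wedge b\to z$ | $Lz$ | $a\wedge b$ |
| NAND, $\neg\in K$ | $\neg z\vee\neg a$, $\neg z\vee\neg b$ | $L\neg z$ | $a\vee b$ |

A *network* consists of the premises of a sequence of choices and gates, together with *tests*, which are premises whose arguments are all signals. A test is *safe* if it holds when all signals are true. Tests $a$ and $a=b$ are safe. In particular, with EQ we can safely test that a signal is false by equating it with a gate for 0.

**Lemma 4.3.** *The consistent expansions of a network correspond bijectively to the settings of its choice signals under which all tests hold, each gate taking the value it computes. If all tests are safe, there is no inconsistent expansion.*

*Proof.* Under any valuation $\lambda$, the premises of each choice or gate are satisfiable, and different choices and gates use disjoint sets of propositions. Hence $\Sigma^\lambda$ is satisfiable iff $\lambda$ passes the tests. This proves the second assertion.

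If $\Sigma^\lambda$ is satisfiable, a formula over the propositions of one choice or gate follows from $\Sigma^\lambda$ iff it follows from the premises of that choice or gate. For a gate, fullness therefore says that its signal has the computed value. For the first and third choice, it imposes no condition. For the second, it says that $\lambda(Lz')=1-\lambda(Lz)$. ∎

The formulae in all networks below have logarithmic depth. Lemma 4.1 thus converts them to $(\mathcal P,B)$-premises, and we apply it without further mention.

**Proposition 4.4.** *For the entries $\Sigma_2^p$, both EXP and $\mathrm{EXP}^*$ are $\Sigma_2^p$-hard.*

*Proof.* Let $\psi(X,Y)$ be a DNF, written as a balanced formula. A choice is available for each of these entries. Introduce choice signals $s=(s_x)_{x\in X}$. We build a gate that computes $\forall Y\psi(s,Y)$.

- If $K=\mathsf{BF}$, use no premises and the signal $L\psi(s,Y)$, as in [10].
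- Let $K=\mathsf M$ and let the type be Aff₂, Aff or Or. Table 3 provides negation gates, hence signals for all literals over $X$. Obtain a monotone $\psi'$ from $\psi$ by substituting these signals and replacing each $\neg y$ by a fresh $y'$, as in [8]. Use the signal $L\psi'$ with the premises $y\ne y'$, or $y\vee y'$ for type Or. By monotonicity, either set of premises entails $\psi'$ iff $\forall Y\psi(s,Y)$ holds.
- For type All, introduce a proposition $z_\chi$ for each subformula $\chi$ of $\psi(s,Y)$, with premises defining it from its immediate subformulae. Use the signal $Lz_\psi$.

The only test is the signal of this gate, and it is safe. By Lemma 4.3, all expansions are consistent, and they correspond to the assignments satisfying $\forall Y\psi$. Now apply (F5). ∎

**Proposition 4.5.** *For type Lit and $K=\mathsf{BF}$, VAL is in $\Theta_2^p$, and EXP and $\mathrm{EXP}^*$ are $\Theta_2^p$-hard. There is at most one consistent expansion.*

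*Proof.* This case is essentially Gottlob's result on Carnap's modal logic [11]. Write $\Sigma$ as a set of literals over quasi-atoms. The only possible fixed point is the set $W$ of assignments satisfying the literals over propositions. If $W$ is empty, reject.

Otherwise, the value $\lambda_W(L\psi)$ is given by one NP query, which depends on the values of the maximal $L$-prefixed subformulae of $\psi$. Add a root that checks the remaining literals and the condition $\lambda_W(L\varphi)=c$. The result is a tree of NP queries, so (F4) gives the upper bound.

For hardness, take DNFs $\psi_1,\dots,\psi_n$ over disjoint sets of propositions. The single premise $L(L\psi_1\oplus\dots\oplus L\psi_n)$, written in balanced form, is a network with one safe test. It has an expansion iff an odd number of the $\psi_i$ are tautologies. ∎

**Proposition 4.6.** *For the entries NP, both EXP and $\mathrm{EXP}^*$ are NP-hard. For the entries P/NP, $\mathrm{EXP}^*$ is NP-hard.*

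*Proof.* Given a 3-CNF formula, we provide for each variable $x$ two signals $s_x,s_{\neg x}$ that can take exactly the two complementary pairs of values. Every entry in question falls under one of three cases.

1. OR is implemented; or NAND or IMP is implemented and $\neg\in K$; or NEQ is implemented and $K$ contains $\wedge$ or $\vee$. Table 3 gives a choice and a functionally complete set of gates. Let $s_x$ be a choice and $s_{\neg x}$ its negation.
2. EQ is implemented and $K=\mathsf M$; or IMP is implemented and $\wedge\in K$; or the type is Horn. We have EQ, choices, and gates for $\wedge$ and $\vee$. Let both signals be choices, and test that their disjunction is true and their conjunction false.
3. The entry is P/NP. We have NAND, choices, and a gate for $\vee$. Let both signals be choices, test that their disjunction is true, and add the test $\neg s_x\vee\neg s_{\neg x}$.

In each case, compute every clause with a constant number of gates and test that it is true. By Lemma 4.3, the consistent expansions correspond bijectively to the satisfying assignments. In cases 1 and 2 all tests are safe. ∎

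**Proposition 4.7.** *For all entries other than $\Sigma_2^p$ and $\Theta_2^p$, one can decide in polynomial time whether a valuation is full and whether it is proper. Hence VAL is in NP.*

*Proof.* The set $\Sigma^\lambda$ is Horn, dual Horn, 2-CNF, affine, or a set of monotone formulae. In each case its satisfiability is decidable in polynomial time, also after adding literals. If it is unsatisfiable, then $\lambda$ is full iff $\lambda=\mathbf 1$. Otherwise let $W$ be its set of models. We must decide whether a given $\psi^\lambda$ holds throughout $W$.

For $K\subseteq\mathsf E$ or $K\subseteq\mathsf V$, satisfiability tests with added literals suffice. For $K=\mathsf M$, only Horn types occur, and we evaluate $\psi^\lambda$ in the least model. For $K\subseteq\mathsf L$ and affine $\Sigma^\lambda$, we use Gaussian elimination.

In the remaining cases, $K\subseteq\mathsf L$ and $W$ is closed under coordinatewise $\wedge$, $\vee$ or majority. Such problems with one parity condition are also treated in [3]. The following direct argument is enough here.

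*Claim.* Let $k\ge1$, and let $x_1,\dots,x_k$ be nonconstant on $W$, with no two of them equal or complementary on $W$. Then $x_1\oplus\dots\oplus x_k$ is nonconstant on $W$.

Complementing variables affects neither hypothesis nor conclusion, so we may assume that $W$ is closed under $\wedge$. Indeed, for $\vee$ we complement all variables. For majority we move one model to the all-0 assignment and use $\mathrm{maj}(u,v,0)=u\wedge v$.

Let $w_0$ be the least element of $W$. It sets every $x_i$ to 0. Let $w_i$ be the least element with $x_i=1$, so that $w\in W$ satisfies $x_i$ iff $w\ge w_i$. By hypothesis, $w_1,\dots,w_k$ are distinct. A minimal one among them therefore satisfies exactly one of $x_1,\dots,x_k$, and its parity differs from that of $w_0$. This proves the claim.

Using satisfiability tests, find the variables that are constant on $W$ and the pairs that are equal or complementary. Substitute constants and representatives in the sum $\psi^\lambda$, and cancel repeated variables. By the claim, $\psi^\lambda$ holds throughout $W$ iff the result is the constant 1. ∎

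**Proposition 4.8.** *EXP and $\mathrm{EXP}^*$ are P-hard for the entries P and P/NP, and ⊕L-hard for the entries ⊕L.*

*Proof.* In all these cases EQ is implemented, and Table 3 gives a gate for a binary operation $\circ$. For the entries P and P/NP, take $\circ=\wedge$ if $K=\mathsf E$ and $\circ=\vee$ otherwise. For the entries ⊕L, take $\circ=\oplus$.

Given a system as in (F1), introduce a choice $s_x$ for each variable. For an equation $x\circ y=z$, equate a gate for $s_x\circ s_y$ with $s_z$. For $x=1$ and $x=0$, test that $s_x$ is true and false, respectively. All tests are safe, and the expansions correspond bijectively to the solutions. ∎

We come to the affine upper bound. The algorithm of [8] performs two successive Gaussian eliminations. It relies on the fact that the variables determined by the premises do not depend on the beliefs. We express this fact in terms of row spaces, which gives a single linear system whose entries are ⊕L predicates.

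**Proposition 4.9.** *Let the type be Lit, Eq, Aff₂ or Aff, and let $K\subseteq\mathsf L$. Then VAL is in ⊕L. It is in logspace if the type is Lit, and also if the type is Eq or Aff₂ and $K\subseteq\mathsf N$.*

*Proof.* Let $\mathbf x$ list the $n$ propositions of the input, let $S=\{L\psi_1,\dots,L\psi_m\}$, and let $y_i$ stand for $L\psi_i$. In logspace, write $\Sigma$ as a system $A\mathbf x+C\mathbf y=\mathbf e$ over GF(2), and write $\psi_i$ as $\mathbf a_i\mathbf x+\mathbf b_i\mathbf y+d_i$. Put
$$D:=\{i:\mathbf a_i\text{ lies in the row space of }A\},$$
and consider the system
$$A\mathbf x+C\mathbf y=\mathbf e,\qquad y_i=\mathbf a_i\mathbf x+\mathbf b_i\mathbf y+d_i\ \ (i\in D),\qquad y_i=0\ \ (i\notin D).\tag{1}$$

*Claim.* A pair $(\mathbf x,\lambda)$ solves (1) iff $\lambda$ is proper and $\mathbf x$ is a model of $\Sigma^\lambda$.

Both sides require that $\mathbf x$ is a model of $\Sigma^\lambda$, so assume this. The set of all models is then $\mathbf x+\ker A$. If $i\notin D$, then $\mathbf a_i$ does not vanish on $\ker A$. Hence $\psi_i^\lambda$ takes both values on the models and is not entailed. If $i\in D$, then $\psi_i^\lambda$ is constant on the models, so it is entailed iff it holds at $\mathbf x$. The equation for $y_i$ in (1) is thus exactly the fullness condition for $L\psi_i$. This proves the claim.

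Now $i\in D$ iff the system $A\mathbf x=0$, $\mathbf a_i\mathbf x=1$ is unsolvable. So each entry of (1) is computable in logspace with a ⊕L oracle. VAL asks whether (1) is solvable after one $y_i$ has been fixed to $c$. Run the ⊕L algorithm for solvability, recomputing each entry when it is needed. By (F2), this places VAL in $\oplus\mathrm L^{\oplus\mathrm L}=\oplus\mathrm L$.

If the type is Eq or Aff₂ and $K\subseteq\mathsf N$, every equation above has at most two variables. Then (F3) gives a logspace algorithm.

For type Lit, $i\in D$ iff every proposition with nonzero coefficient in $\mathbf a_i$ is fixed by a literal of $\Sigma$. Choose any $\mathbf x$ satisfying the literals over propositions, and reject if there is none. By recursion on subformulae, (1) determines $\mathbf y$, independently of this choice. To obtain $y_i$, take $L\psi_i$, replace all subformulae $L\psi_j$ with $j\notin D$ by 0, erase the remaining operators $L$, and evaluate at $\mathbf x$. Finally check $\Sigma$ and the condition on $L\varphi$. All of this takes logspace. ∎

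**Proposition 4.10.** *VAL has the following upper bounds.*

1. *For the types Lit and Neg with $K\subseteq\mathsf M$, it is in logspace, and there is at most one proper valuation.*
2. *For the types Eq and NegEq, it is in logspace if $K=\mathsf I$, and in P if $K=\mathsf E$.*
3. *For the types Eq and Imp with $K\subseteq\mathsf V$, it is in P.*
4. *For the types NegEq and NegImp with $K\subseteq\mathsf V$, it is solvable in polynomial time on inputs for which $\Sigma^{\mathbf 1}$ is satisfiable.*

*Proof.* Keep the notation $\mathbf x,\mathbf y,\psi_i$. Write $\Sigma$ as a set of positive unit clauses, negative clauses and implications over $\mathbf x,\mathbf y$, reading an equality as two implications. For a proposition $x$, put $\delta_x:=1$ if $x$ is reachable along implications from a positive unit clause, paths of length zero included. Otherwise let $\delta_x(\mathbf y)$ be the disjunction of all $y_i$ from which $x$ is reachable. The empty disjunction is 0.

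*Claim.* If $\Sigma^\lambda$ is satisfiable, its least model is $\delta(\lambda):=(\delta_x(\lambda))_x$.

Every model $w$ satisfies $w\ge\delta(\lambda)$. Hence $\delta(\lambda)$ inherits from $w$ the negative clauses, the unit clauses $y_i$, and the implications that end in some $y_i$. The remaining unit clauses and implications hold by the definition of $\delta$. This proves the claim.

A monotone formula holds in all models iff it holds in the least one. Therefore $\lambda$ is proper iff it is the $\mathbf y$-part of a solution of
$$\Sigma\ \wedge\ \bigwedge_x\bigl(x=\delta_x(\mathbf y)\bigr)\ \wedge\ \bigwedge_i\bigl(y_i=\psi_i(\mathbf x,\mathbf y)\bigr).\tag{2}$$
The condition $\lambda(L\varphi)=c$ adds one literal. We treat the four cases in turn.

1. All $\delta_x$ are constants, so (2) fixes $\mathbf x$. It also fixes $y_i$ to the value at $\mathbf x$ of $\psi_i$ with all operators $L$ erased. This single candidate can be computed and checked in logspace.
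2. Reachability is undirected, so $\delta$ is computable in logspace. Unless $\delta_x$ is the empty disjunction, $\Sigma$ already implies $x=\delta_x$. The middle part of (2) can thus be replaced by negative literals. For $K=\mathsf I$, only literals, equalities and negative clauses remain, and (F3) applies. For $K=\mathsf E$, we obtain a Horn formula.
3. All negative clauses are unit clauses. An equation $u=v_1\vee\dots\vee v_k$ is a conjunction of dual Horn clauses. So (2) is dual Horn.
4. By the claim, $(\delta(\mathbf 1),\mathbf 1)$ satisfies all negative clauses. Every pair $(\delta(\lambda),\lambda)$ lies below it and satisfies them too. The negative clauses of $\Sigma$ may therefore be deleted from (2), which leaves a dual Horn formula. ∎

*Proof of Theorem 4.2.* The lower bounds are Propositions 4.4, 4.5, 4.6 and 4.8. The general $\Sigma_2^p$ bound and Propositions 4.5, 4.7, 4.9 and 4.10(1–3) place VAL, and hence $\mathrm{EXP}^*$, in the class claimed for $\mathrm{EXP}^*$.

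For EXP we must also accept when $\Sigma^{\mathbf 1}$ is unsatisfiable. This test is in logspace for the types Lit, Neg, Eq, NegEq and Aff₂. It is in ⊕L for Aff, in coNP for All, and in P for the other types. So it never raises the bound. For the entries P/NP, perform this test first and apply Proposition 4.10(4) if $\Sigma^{\mathbf 1}$ is satisfiable. This decides EXP in polynomial time. ∎

For consistent expansions, the convention that quasi-atoms are admitted as premises can be dropped.

**Corollary 4.11.** *Let $\Gamma$ contain a relation that is not of the form $\{0,1\}^k$, and admit only $\Gamma$-constraints on quasi-atoms as premises. If every relation of $\Gamma$ contains the all-0 tuple and every function of $B$ maps the all-0 tuple to 0, then every $\Sigma$ has a consistent expansion. Otherwise $\mathrm{EXP}^*$ has the complexity given in Theorem 4.2.*

*Proof.* In the first case the constant valuation 0 is proper, because the all-0 assignment then satisfies $\Sigma^\lambda$ and falsifies every $\psi^\lambda$. In the second case the upper bounds are inherited, and we must simulate the quasi-atomic premises $q$ in our reductions. Recall that $Lf$ is false in every consistent expansion when $f$ is fresh.

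Suppose some $R\in\Gamma$ misses the all-0 tuple. Take a tuple of $R$, and put $q$ at its 1-positions and $Lf$ at its 0-positions. The resulting constraint expresses $q$.

Otherwise $g(0,\dots,0)=1$ for some $g\in B$. Then $u:=Lg(Lf,\dots,Lf)$ is always true, so both constants are available as quasi-atoms. If some relation is not downward closed, fixing all but one of its coordinates suitably gives a constraint that expresses $q$.

If all relations are downward closed, the same method gives a constraint that expresses $\neg q$. The type is then Lit or Neg, and hardness is claimed only when $\neg\in K$. In those reductions, the quasi-atomic premises are $t$ and some signals $a$. Delete the premise $t$ and substitute $u$ for $t$ everywhere. Replace each premise $a$ by the constraint expressing $\neg L\neg a$, writing the inner negation with $B$, $u$ and $Lf$. ∎

### 4.2 Brave and Cautious Reasoning

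**Theorem 4.12.** *Let $\mathcal P$ be a premise language and $B$ a finite set of Boolean functions. Then $\mathrm{MEM}_b(\mathcal P,B)$ has the complexity stated for EXP in Theorem 4.2, and the complement of $\mathrm{MEM}_c(\mathcal P,B)$ has the complexity stated for $\mathrm{EXP}^*$. In particular, for the entries P/NP, brave reasoning is P-complete and cautious reasoning is coNP-complete.*

*Proof.* Let $p$ be fresh. Then $\Sigma$ has an expansion iff $p$ belongs to some expansion of $\Sigma\cup\{p\}$. Also, $\Sigma$ has a consistent expansion iff some expansion of $\Sigma$ omits $p$. This gives the lower bounds.

By Lemma 3.2, the complement of $\mathrm{MEM}_c$ is VAL with $c=0$. A formula is bravely entailed iff $\Sigma^{\mathbf 1}$ is unsatisfiable or VAL accepts with $c=1$. The upper bounds now follow as in the proof of Theorem 4.2, including the use of Proposition 4.10(4) for brave reasoning in the entries P/NP. ∎

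Since ⊕L is closed under complement, taking $\mathcal P=\mathrm{Form}(B)$ answers the question of [8].

**Corollary 4.13.** *If $[B\cup\{0,1\}]=\mathsf L$, then expansion existence, brave reasoning and cautious reasoning for autoepistemic $B$-formulae are ⊕L-complete.*

## 5 Counting Complexity

Let $\#\mathrm{EXP}(\mathcal P,B)$ be the problem of computing the number of stable expansions of a finite set of $(\mathcal P,B)$-premises.

**Theorem 5.1.** *Let $\mathcal P$ be a premise language and $B$ a finite set of Boolean functions. Then $\#\mathrm{EXP}(\mathcal P,B)$ is*

1. *#·coNP-complete under parsimonious reductions for the entries $\Sigma_2^p$;*
2. *#P-complete under parsimonious reductions for the entries NP;*
3. *#P-complete under Turing reductions for the entries P and P/NP, and for type NegEq with $K=\mathsf I$;*
4. *at most 2, and computable in polynomial time with logarithmically many NP queries, for the entry $\Theta_2^p$;*
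5. *computable in logspace with a ⊕L oracle in all other cases.*

*Proof.* By Lemma 3.2 we have to count full valuations. Fullness is decidable in $\mathrm P^{\mathrm{NP}}$, so the problem is always in #·coNP. In cases 2 and 3, it is in #P by Proposition 4.7.

The reductions in Proposition 4.4 and in the first two cases of Proposition 4.6 are parsimonious. With (F5) and the #P-completeness of #3SAT, this proves 1 and 2.

The reduction in Proposition 4.8 is also parsimonious, so (F1) proves 3 for the entries P and P/NP. For type NegEq with $K=\mathsf I$, take a graph. Introduce a choice $s_v$ for each vertex and a test $\neg s_u\vee\neg s_v$ for each edge. The consistent expansions correspond to the independent sets. The inconsistent expansion can be detected in polynomial time and subtracted.

Case 4 follows from Proposition 4.5.

In case 5, the inconsistent expansion can be detected within the stated bound, and Proposition 4.10(1) or Proposition 4.9 applies. In the former situation there is at most one consistent expansion, and its existence is decided in logspace.

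In the latter, let $G$ be the coefficient matrix of (1). If (1) is unsolvable, there is no consistent expansion. Otherwise it has $2^{n+m-\operatorname{rk}G}$ solutions. By the claim in Proposition 4.9, each proper valuation accounts for exactly $2^{n-\operatorname{rk}A}$ of them. So the number of consistent expansions is
$$2^{\,m-\operatorname{rk}G+\operatorname{rk}A}.$$
The rank of a matrix is the number of its columns that lie outside the span of the earlier ones. By (F2), each of these tests for $A$ or $G$ is a ⊕L predicate of the input and the column index. Hence the count is computable in logspace with a ⊕L oracle. ∎

## 6 Conclusion

The affine fragment of autoepistemic logic is exactly as hard as solving linear equations over GF(2). With this, the classification of [8] has no gap above logspace. Restricting premises and beliefs separately extends it to all finite Boolean constraint languages with facts, and adds the levels P and $\Theta_2^p$.

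The finer classification also locates the hardness found in [8]. Premises that are facts or binary disjunctions already give NP-completeness, with no connective under $L$. Arbitrary monotone premises still give only NP-completeness as long as the belief connectives are all conjunctive, all disjunctive or all affine. They reach $\Sigma_2^p$ when beliefs may combine conjunction and disjunction.

When facts are not admitted as premises, we have classified only the existence of consistent expansions. The simulation in Corollary 4.11 does not preserve the inconsistent expansion, and the other problems remain to be classified in that setting.

## References

1. E. Allender, M. Bauland, N. Immerman, H. Schnoor, H. Vollmer. The complexity of satisfiability problems: Refining Schaefer's theorem. *J. Comput. Syst. Sci.* 75, 2009.
2. N. Bezhanishvili, B. ten Cate, A. Ganguly, A. Meier. Modal fragments. arXiv:2603.05055, 2026.
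3. J. Brakensiek, S. Gopi, V. Guruswami. CSPs with global modular constraints: Algorithms and hardness via polynomial representations. *STOC*, 2019.
4. G. Buntrock, C. Damm, U. Hertrampf, C. Meinel. Structure and importance of logspace-MOD class. *Math. Systems Theory* 25, 1992.
5. P. Chapdelaine, M. Hermann, I. Schnoor. Complexity of default logic on generalized conjunctive queries. *LPNMR*, 2007.
6. N. Creignou, M. Hermann. Complexity of generalized satisfiability counting problems. *Inf. Comput.* 125, 1996.
7. N. Creignou, P. Kolaitis, B. Zanuttini. Structure identification of Boolean relations and plain bases for co-clones. *J. Comput. Syst. Sci.* 74, 2008.
8. N. Creignou, A. Meier, M. Thomas, H. Vollmer. The complexity of reasoning for fragments of autoepistemic logic. arXiv:1006.0220, 2010. Extended version in *ACM Trans. Comput. Log.* 13, 2012.
9. A. Durand, M. Hermann, P. Kolaitis. Subtractive reductions and complete problems for counting complexity classes. *Theor. Comput. Sci.* 340, 2005.
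10. G. Gottlob. Complexity results for nonmonotonic logics. *J. Log. Comput.* 2, 1992.
11. G. Gottlob. NP trees and Carnap's modal logic. *J. ACM* 42, 1995.
12. L. Hemaspaandra, H. Vollmer. The satanic notations: Counting classes beyond #P and other definitional adventures. *SIGACT News* 26, 1995.
13. U. Hertrampf, S. Reith, H. Vollmer. A note on closure properties of logspace MOD classes. *Inf. Process. Lett.* 75, 2000.
14. H. Lewis. Satisfiability problems for propositional calculi. *Math. Systems Theory* 13, 1979.
15. N. Lynch. Log space recognition and translation of parenthesis languages. *J. ACM* 24, 1977.
16. R. Moore. Semantical considerations on nonmonotonic logic. *Artif. Intell.* 25, 1985.
17. I. Niemelä. Towards automatic autoepistemic reasoning. *JELIA 1990*, LNCS 478, 1991.
18. I. Niemelä, J. Rintanen. On the impact of stratification on the complexity of nonmonotonic reasoning. *J. Appl. Non-Classical Logics* 4, 1994.
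19. E. Post. *The Two-Valued Iterative Systems of Mathematical Logic.* Princeton University Press, 1941.
20. O. Reingold. Undirected connectivity in log-space. *J. ACM* 55, 2008.
21. T. Schaefer. The complexity of satisfiability problems. *STOC*, 1978.
22. M. Thomas, H. Vollmer. Complexity of non-monotonic logics. arXiv:1009.1990, 2010.
23. K. Wagner. More complicated questions about maxima and minima, and some closures of NP. *Theor. Comput. Sci.* 51, 1987; and Bounded query classes. *SIAM J. Comput.* 19, 1990.
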